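\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\D}{\mathbf{D}}
\newcommand{\dd}{\mathbf{d}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\bt}{\boldsymbol{\theta}}
\newcommand{\hbt}{\hat{\boldsymbol{\theta}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator*{\argmin}{arg\,min}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{pro}[thm]{Proposition}
\newtheorem{defn}{Definition}
\newtheorem{ass}{Assumption}

\begin{document}
\title{A One-Dimensional Privacy Proof for Noise-Augmented Empirical Risk Minimization and the Limits of Its Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
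We give a short proof of differential privacy (DP) for the perturbed objective behind the NAPP-ERM procedure of Li and Liu. Adding one record can be undone by moving the noise vector parallel to that record's feature vector. On each such line the move is an increasing map whose slopes lie between $1$ and an explicit constant, and privacy follows in two lines. The proof uses no density for the estimator, no determinant and no smoothing. It covers Laplace and Gaussian noise, convex constraints and non-differentiable regularizers together, with the original constants. Li and Liu's privacy theorem cannot be proved in its full printed form, because that form is false. Explicit counterexamples show that it fails for their truncated noise, and that it can fail from the second iteration onward when one noise vector is reused with adaptive weights. We prove the fixed-weight guarantee that their proof addresses, its extension to every fixed strongly convex regularizer, and a corrected guarantee for truncated noise.

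\vspace{12pt}
\noindent\textbf{keywords}: differential privacy, empirical risk minimization, noise alignment, objective perturbation, variable selection
\end{abstract}

\section{Introduction}
\subsection{Background}
Objective perturbation makes empirical risk minimization (ERM) private by adding a random linear term $\bb^T\bt$ to a strongly convex objective and releasing the minimizer. In the noise-augmented privacy-preserving ERM (NAPP-ERM) of Li and Liu \cite{LL}, artificial records supply both this term and a weighted $l_2$ penalty. The weights are updated from one iteration to the next, while $\bb$ stays fixed. A version for variable selection uses $\bb^T|\bt|$ and allows $\bb$ to be truncated from below.

The main theorem of \cite{LL}, Theorem 4, asserts that both procedures satisfy differential privacy (DP). Its proof considers one iteration, in the limit of infinitely many artificial records, and treats the weights as constants. We ask how simply that statement can be proved, and how much of the printed theorem is true.

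\subsection{Related Work}
Objective perturbation is due to Chaudhuri, Monteleoni and Sarwate \cite{CM,CMS}. They solve the stationarity equation for $\bb$, derive the density of the estimator, and bound a ratio of Hessian determinants with a lemma on low-rank updates. The proof in \cite{LL} follows this route. With constraints or a non-differentiable regularizer, the estimator need not have a density. Kifer, Smith and Thakurta \cite{KST}, who also introduced the Gaussian version, reach these cases by two further rounds of approximation and a theorem on limits of private mechanisms. Redberg, Koskela and Wang \cite{RKW} and Agarwal et al.\ \cite{AKST} noticed that the Gaussian analysis overlooks the dependence between the noise and the gradient at the minimizer. It is repaired in \cite{RKW} for smooth unconstrained generalized linear models, where that gradient has a fixed direction. The same tools remain in use: see \cite{CC} for successive approximation, and \cite{WA} for a Jacobian analysis of finite gradient-descent iterates.

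Matching the noise on two neighboring data sets so that the outputs agree is a standard technique, known as randomness alignment \cite{ZK}. The closest use of it that we know is by Neel et al.\ \cite{NRVW}, for objective perturbation over a discrete domain, with one translation of the noise per output. We borrow this viewpoint. We also take the relation between the two matching noise vectors from \cite{CMS}, and the use of a fixed direction in the Gaussian tail bound from \cite{RKW}. The step we have not found in earlier work is that this relation is an increasing bi-Lipschitz map on each line of a parallel family, however irregular the estimator is.

\subsection{Our Contributions}
Our main contribution is the proof of Lemma \ref{lem:align} and Theorem \ref{thm:dp}, which takes about a page (Secs \ref{s:align} and \ref{s:dp}). The shortest complete route we know from earlier work combines the density and determinant calculation of \cite{CMS}, the two approximations and the limit theorem of \cite{KST}, and the tail bound of \cite{RKW}. We keep only the elementary estimates on the noise density. Everything else is replaced by one strong convexity inequality and a comparison of lengths of intervals.

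Theorem \ref{thm:dp} falls short of the printed Theorem 4 of \cite{LL}: it concerns the limiting objective used in their proof, and it covers neither truncated noise nor adaptive weights with reused noise. We show that the last two claims are false (Propositions \ref{pro:trunc} and \ref{pro:reuse}), and we give a valid replacement for each.

\section{Preliminaries}\label{sec:prelim}
A data set $\D$ is a finite collection of records $\dd=(\x,y)$ with $\x\in\R^p$. As in the proof in \cite{LL}, two data sets are neighbors if one is the other with a record added. Norms are Euclidean or spectral.

\begin{defn}[\textbf{$(\epsilon,\delta)$-DP} \cite{DMNS,DKMMN}]
A mechanism $\mathcal M$ is $(\epsilon,\delta)$-DP if $\Pr(\mathcal M(\D)\in Q)\le e^\epsilon\Pr(\mathcal M(\D')\in Q)+\delta$ for all ordered pairs of neighbors $(\D,\D')$ and all Borel sets $Q$. It is $\epsilon$-DP if this holds with $\delta=0$.
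\end{defn}

\begin{ass}\label{ass}
a) $\Theta\subseteq\R^p$ is nonempty, closed and convex; b) $l(\bt|\D)=\sum_{\dd\in\D}l(\bt|\dd)$, where $l(\bt|\dd)=\phi_y(\x^T\bt)$ and $\phi_y$ is convex and twice continuously differentiable on $\{\x^T\bt:\bt\in\Theta\}$; c) $\|\nabla l(\bt|\dd)\|\le\zeta$ and $\|\nabla^2l(\bt|\dd)\|\le\zeta_3$ for all records $\dd$ and all $\bt\in\Theta$.
\end{ass}

These are the conditions used in \cite{LL}, where $\Theta$ must in addition lie in an orthant. Their algorithm presupposes the form in b), since it is defined through derivatives of the loss in the linear predictor. Our $\zeta$ is their $\zeta_1\zeta_2$, the gradient bound used in their proof. Their printed assumption is $\|\x\|\le\zeta_1$ and $\|\nabla l\|<\zeta_2$, which gives our bound when $\zeta_1\ge1$. When $\zeta_1<1$, their proof requires $\zeta_2$ to be read as a bound on $|\phi_y'|$, and we read it so.

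Fix $\epsilon>0$ and $r,\delta\in(0,1)$. The calibration in \cite{LL} is
\begin{equation}\label{eqn:L0}
\Lambda_0\ge\frac{\zeta_3}{2(1-r)\epsilon},
\end{equation}
with noise $\bb$ drawn from one of the densities
\begin{align}
\text{Laplace: }\quad&f(\bb)\propto\exp(-r\epsilon\|\bb\|/\zeta),\label{eqn:lap}\\
\text{Gaussian: }\quad&f(\bb)\propto\exp(-\|\bb\|^2/(2\sigma^2)),\qquad \sigma^2=2\zeta^2(r\epsilon)^{-2}(r\epsilon-\log\delta).\label{eqn:gau}
\end{align}
The privacy analysis in \cite{LL} concerns the limit in which the number $n_e$ of artificial records tends to infinity. So does ours, except where stated. Iteration $t$ of NAPP-ERM is then
\begin{equation}\label{eqn:iter}
\hbt^{(t)}=\argmin_{\bt\in\Theta}\Big\{l(\bt|\D)+\sum_{j=1}^pw_j^{(t)}\theta_j^2+\bb^T\bt\Big\},\qquad w_j^{(t)}\ge\Lambda_0 .
\end{equation}
For a ridge target with tuning parameter $\Lambda$, every weight equals $\max\{\Lambda,\Lambda_0\}$. For a lasso target,
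\begin{equation}\label{eqn:w}
w_j^{(1)}=\Lambda_0,\qquad w_j^{(t)}=\max\big\{\Lambda/|\hat\theta_j^{(t-1)}|,\ \Lambda_0\big\}\quad(t\ge2),
\end{equation}
where an infinite weight holds its coordinate at zero. The variable selection procedure aims at the term $\bb^T|\bt|$ by multiplying $b_j$ by $\operatorname{sgn}\hat\theta_j^{(t-1)}$ for $t\ge2$. It conditions $\bb$ on $K_c=\{\bb:\min_jb_j>c\}$ for some $c\le0$. The experiments in \cite{LL} use $c=-\infty$ (NAPP-VS) and $c=0$ (NAPP-VS+).

\section{Privacy through Noise Alignment}\label{sec:main}
Call $W:\Theta\to(-\infty,\infty]$ a \emph{fixed regularizer} if it depends on neither the data nor the noise, is lower semicontinuous and not identically $\infty$, and $W(\bt)-\Lambda_0\|\bt\|^2$ is convex. We study
\begin{equation}\label{eqn:est}
\hbt_\D(\bb)=\argmin_{\bt\in\Theta}\big\{l(\bt|\D)+W(\bt)+\bb^T\bt\big\}.
\end{equation}
The minimizer exists and is unique by strong convexity.

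\subsection{Noise Alignment Scheme}
Let $\D'$ be $\D$ with the record $\dd=(\x,y)$ added. Put $\uu=\x/\|\x\|$, or any unit vector if $\x=\mathbf 0$. By Assumption \ref{ass},
\begin{equation}\label{eqn:psi}
l(\bt|\dd)=\psi(\uu^T\bt),\quad\text{where }|\psi'|\le\zeta\text{ and }0\le\psi''\le\zeta_3\text{ on the interval }\uu^T\Theta .
\end{equation}
To cancel the new record, subtract its gradient from the noise:
\begin{equation}\label{eqn:S}
S(\bb)=\bb-g(\bb)\uu,\qquad g(\bb)=\psi'\big(\uu^T\hbt_\D(\bb)\big)\in[-\zeta,\zeta].
\end{equation}

\begin{lem}[\textbf{noise alignment}]\label{lem:align}
Let Assumption \ref{ass} hold, let $W$ be a fixed regularizer, and put $\kappa=\zeta_3/(2\Lambda_0)$. The maps $\hbt_\D$, $\hbt_{\D'}$ and $S$ are continuous, and $\hbt_{\D'}\circ S=\hbt_\D$. For every Borel function $H\ge0$ on $\R^p$,
\begin{equation}\label{eqn:vol}
\int H\circ S\ \le\ \int H\ \le\ (1+\kappa)\int H\circ S .
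\end{equation}
\end{lem}
The proof is in Sec \ref{s:align}. The idea is that moving $\bb$ by $h>0$ along $\uu$ lowers $\uu^T\hbt_\D$ by between $0$ and $h/(2\Lambda_0)$. It therefore moves $S(\bb)$ along $\uu$ by between $h$ and $(1+\kappa)h$.

\subsection{Guarantees of DP}
\begin{thm}[\textbf{DP guarantees}]\label{thm:dp}
Let Assumption \ref{ass} and Eq (\ref{eqn:L0}) hold, and let $W$ be a fixed regularizer.
\begin{enumerate}
\item[a)] With the Laplace noise in Eq (\ref{eqn:lap}), $\hbt_\D(\bb)$ is $\epsilon$-DP.
\item[b)] With $\bb\sim N(\mathbf 0,\sigma^2\mathbf I_p)$, it is $(\epsilon,\delta)$-DP whenever
\begin{equation}\label{eqn:sigma}
\sigma\ge\frac{\zeta}{2r\epsilon}\Big(\tau+\sqrt{\tau^2+2r\epsilon}\Big),\qquad\tau=\sqrt{-2\log\delta},
\end{equation}
and in particular for the variance in Eq (\ref{eqn:gau}).
\item[c)] If $\Theta$ lies in an orthant, a) and b) also hold with $\bb^T|\bt|$ in place of $\bb^T\bt$ in Eq (\ref{eqn:est}).
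\end{enumerate}
\end{thm}
The proof is in Sec \ref{s:dp}. The map $S$ moves the noise by at most $\zeta$, which costs $r\epsilon$. It stretches lengths by at most $1+\kappa$, which costs $(1-r)\epsilon$. At $r=1/2$, Eq (\ref{eqn:sigma}) is the bound in Corollary 5 of \cite{LL}.

Taking $W=\sum_jw_j\theta_j^2$ with constants $w_j\ge\Lambda_0$ gives the per-iteration statement addressed by the proof in \cite{LL}. Fixed signs $\pm1$ on the $b_j$ are allowed, since they do not change either noise distribution. In particular, with untruncated noise the first iterate is private for every target regularizer. For a ridge target the whole run of Eq (\ref{eqn:iter}) is private, because all iterates coincide.

Taking $W=\Lambda R+\Lambda_0\|\cdot\|^2$, with any convex $R:\R^p\to\R$, covers the lasso and the elastic net directly. By c), it also covers the exact variable selection estimator in Sec 3.5 of \cite{LL} with $c=-\infty$.

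\subsection{Truncated Noise}
The same proof gives the cost of truncation.
\begin{cor}[\textbf{truncated noise}]\label{cor:trunc}
In the setting of Theorem \ref{thm:dp}, condition $\bb$ on $K_c$ for a finite $c$, and put
\[
\beta_c=\Pr\big(\min\nolimits_jb_j\le c+\zeta\ \big|\ \bb\in K_c\big).
\]
The estimators in Theorem \ref{thm:dp} are then $(\epsilon,\beta_c)$-DP for Laplace noise and $\big(\epsilon,\ \beta_c+\delta/\Pr(\bb\in K_c)\big)$-DP for Gaussian noise. Here $\Pr$ refers to the untruncated distribution.
\end{cor}
The proof is in Sec \ref{s:cor}. Proposition \ref{pro:trunc} below shows that the term $\beta_c$ cannot in general be reduced.

\section{Counterexamples}\label{sec:counter}
The first two examples use $p=1$, the loss $l(\theta|\dd)=(y-x\theta)^2/2$, and
\begin{equation}\label{eqn:par}
\zeta_1=1,\quad\zeta=\zeta_2=2.1,\quad\zeta_3=\epsilon=1.1,\quad r=1/2,\quad\Lambda_0=1,\quad\delta=10^{-4}.
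\end{equation}
Both satisfy Eq (\ref{eqn:L0}), our Assumption \ref{ass}, and Assumption 1 of \cite{LL} as printed. The proofs are in Secs \ref{s:trunc} to \ref{s:rank}.

\subsection{Variable Selection with Truncation}
\begin{pro}\label{pro:trunc}
Let $\Theta=[0,1]$, $-\infty<c\le0$ and $1\le y<\zeta$. Run the variable selection procedure with a ridge or lasso target, and with $n_e$ finite or infinite. There are neighbors $\D,\D'$ such that, almost surely, all iterates are zero on $\D$, while all iterates are positive on $\D'$ whenever $b<c+y$. Consequently no iterate is $(\epsilon',\delta')$-DP for any finite $\epsilon'$ and any $\delta'<\beta_c$.
\end{pro}
Pure DP thus fails at every finite truncation point. For NAPP-VS+, $\beta_0$ exceeds $0.4$ with Laplace noise and $0.09$ with Gaussian noise, against the claimed values $0$ and $10^{-4}$.

\subsection{Adaptive Weights with Reused Noise}
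\begin{pro}\label{pro:reuse}
Let $\Theta=[0.95,1]$ and $\Lambda=1$. Run Eqs (\ref{eqn:iter}) and (\ref{eqn:w}) with one untruncated $b$, and release only $\hat\theta^{(t)}$.
\begin{enumerate}
\item[a)] With Laplace noise, the release is not $\epsilon$-DP for any $t\ge2$. If it is $\epsilon'$-DP, then $\epsilon'\ge\log(t/2)$.
\item[b)] With Gaussian noise, it is not $(\epsilon,\delta)$-DP for any $t\ge8$.
\item[c)] With either noise, $\lim_t\hat\theta^{(t)}$ is not $(\epsilon',\delta)$-DP for any finite $\epsilon'$.
\end{enumerate}
\end{pro}
The cause is that the weights depend on $b$. Each iteration has a strongly convex penalty. At a fixed point, however, the derivative $2w\theta$ of that penalty is the constant $2\Lambda$, so no curvature is left to hide the curvature of a record.

One remedy is to draw an independent untruncated $\bb$ in each of $T$ iterations of Eq (\ref{eqn:iter}). Given the earlier iterates, the weights then define a fixed regularizer, and Theorem \ref{thm:dp} applies. The adaptive composition of $T$ mechanisms that are each $(\epsilon,\delta)$-DP is $(T\epsilon,T\delta)$-DP \cite{DR}, so the run has this guarantee, with $\delta=0$ for Laplace noise.

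\subsection{Losses without a Linear Predictor}
A footnote to Assumption 1 of \cite{LL} notes that each record has a Hessian of rank one. One may ask whether this property could replace the form $\phi_y(\x^T\bt)$. For Laplace noise it can (Sec \ref{s:ext}), but for Gaussian noise it cannot. This is an instance of the dependence on dimension pointed out in \cite{RKW,AKST}.
\begin{pro}\label{pro:rank}
Fix positive $\epsilon,\zeta,\zeta_3,\Lambda_0$ and $r\in(0,1)$. There are $p$, $\delta$ and convex $C^2$ losses on the probability simplex $\Theta\subset\R^p$ with the following properties. On $\Theta$, their gradients have norm below $\zeta$, and their Hessians have rank at most one and norm below $\zeta_3$. Yet Eq (\ref{eqn:est}), with $W=\Lambda_0\|\cdot\|^2$ and the noise in Eq (\ref{eqn:gau}), is not $(\epsilon,\delta)$-DP.
\end{pro}

\section{Discussion}
Constraints and non-differentiable penalties can make the distribution of the estimator singular, which is what complicates proofs based on its density. The map between the two noise vectors stays regular, and for a linear predictor it acts in one dimension. Working with that map removes the need for determinants and approximation.

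We make no positive claim for finite $n_e$, where the curvature supplied by the artificial records is random. We also make none for the budget retrieval scheme of \cite{LL}, which uses the adaptive weights. Proposition \ref{pro:reuse} leaves open which weaker guarantee, depending on $t$, holds when the noise is reused.

\newpage
\setcounter{section}{0}
\renewcommand\thesection{S.\arabic{section}}
\renewcommand\theHsection{S.\arabic{section}}
\begin{center}\large\textbf{Supplementary Materials}\end{center}

\section{Proof of Lemma 1}\label{s:align}
\begin{proof}
The objective for $\D'$ with noise $S(\bb)$ is
\[
\big[\,l(\bt|\D)+W(\bt)+\bb^T\bt\,\big]+\big[\,\psi(\uu^T\bt)-g(\bb)\uu^T\bt\,\big].
\]
The point $\hbt_\D(\bb)$ minimizes the first bracket by definition. It also minimizes the second, which is convex and has zero gradient there. Hence $\hbt_{\D'}(S(\bb))=\hbt_\D(\bb)$.

By strong convexity, the objective in Eq (\ref{eqn:est}) at any $\bt\in\Theta$ exceeds its minimum by at least $\Lambda_0\|\bt-\hbt_\D(\bb)\|^2$. Apply this to two noise vectors $\bb,\bb'$, each at the minimizer for the other, and add:
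\[
2\Lambda_0\|\hbt_\D(\bb)-\hbt_\D(\bb')\|^2\le(\bb'-\bb)^T\big(\hbt_\D(\bb)-\hbt_\D(\bb')\big).
\]
So $\hbt_\D$ is Lipschitz, and so are $\hbt_{\D'}$ and $S$. Take $\bb'=\bb+h\uu$ with $h>0$, and put $a=\uu^T(\hbt_\D(\bb)-\hbt_\D(\bb'))$. Then $2\Lambda_0a^2\le ha$, that is,
\begin{equation}\label{eqn:mono}
0\le a\le h/(2\Lambda_0).
\end{equation}
Eq (\ref{eqn:psi}) now gives $0\le g(\bb)-g(\bb')\le\kappa h$, and therefore
\[
S(\bb+h\uu)-S(\bb)=h'\uu\quad\text{with}\quad h\le h'\le(1+\kappa)h .
\]
Thus $S$ is an increasing bijection of each line parallel to $\uu$, and it multiplies the length of every interval by a factor in $[1,1+\kappa]$. On that line, this is Eq (\ref{eqn:vol}) for indicators of intervals. It extends to Borel sets by countable additivity and outer regularity, and to all $H\ge0$ by monotone convergence. Integrating over the lines proves Eq (\ref{eqn:vol}).
\end{proof}

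\section{Proof of Theorem 2}\label{s:dp}
\begin{proof}
Fix $\D,\D',\uu,S$ as in Lemma \ref{lem:align}. Suppose that a Borel set $G$ satisfies
\begin{equation}\label{eqn:good}
f(\bb)\le e^{r\epsilon}f(\bb+s\uu)\qquad\text{for all }\bb\in G\text{ and }|s|\le\zeta ,
\end{equation}
and put $f_G=f1_G$. By Eq (\ref{eqn:S}), $f_G\le e^{r\epsilon}f\circ S$ and $f_G\circ S\le e^{r\epsilon}f$. For a Borel set $Q$, let $A=\{\bb:\hbt_\D(\bb)\in Q\}$ and $A'=\{\bb:\hbt_{\D'}(\bb)\in Q\}$. Then $1_{A'}\circ S=1_A$, so Eq (\ref{eqn:vol}) with $H=f1_{A'}$ and with $H=f_G1_{A'}$ gives
\begin{align*}
\int_Af_G&\le e^{r\epsilon}\int_Af\circ S\le e^{r\epsilon}\int_{A'}f,\\
\int_{A'}f_G&\le(1+\kappa)\int_Af_G\circ S\le(1+\kappa)e^{r\epsilon}\int_Af .
\end{align*}
By Eq (\ref{eqn:L0}), $1+\kappa\le e^{(1-r)\epsilon}$. Replacing $f_G$ by $f$ on the left adds at most $\Pr(\bb\notin G)$. So the DP inequality holds in both directions, with parameters $(\epsilon,\Pr(\bb\notin G))$. It remains to choose $G$.

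a) By the triangle inequality, Eq (\ref{eqn:good}) holds with $G=\R^p$.

b) Take $G=\{\bb:|\uu^T\bb|\le\sigma\tau\}$. Since $\uu$ does not depend on $\bb$, the variable $\uu^T\bb/\sigma$ is standard normal, and $\Pr(\bb\notin G)\le e^{-\tau^2/2}=\delta$. For $\bb\in G$ and $|s|\le\zeta$,
\[
\log\frac{f(\bb)}{f(\bb+s\uu)}=\frac{2s\,\uu^T\bb+s^2}{2\sigma^2}\le\frac{\zeta\tau}{\sigma}+\frac{\zeta^2}{2\sigma^2}\le r\epsilon ,
\]
where the last inequality is equivalent to Eq (\ref{eqn:sigma}). The choice in Eq (\ref{eqn:gau}) is $\sigma=\zeta(r\epsilon)^{-1}\sqrt{\tau^2+2r\epsilon}$, which satisfies Eq (\ref{eqn:sigma}).

c) Reflect coordinates of $\bt$ and $\x$ together so that $\Theta\subseteq[0,\infty)^p$. The hypotheses are unchanged, and now $\bb^T|\bt|=\bb^T\bt$ on $\Theta$.
\end{proof}

\section{Proof of Corollary 3}\label{s:cor}
\begin{proof}
The first paragraph of Sec \ref{s:dp} and the reflection in c) apply to any noise density. Intersect the set $G$ chosen in a) or b) with $K_{c+\zeta}$. For $\bb$ in this intersection and $|s|\le\zeta$, both $\bb$ and $\bb+s\uu$ lie in $K_c$. So Eq (\ref{eqn:good}) holds there for the truncated density. Under that density, the complement of the intersection has probability at most $\beta_c+\Pr(\bb\notin G)/\Pr(\bb\in K_c)$.
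\end{proof}

\section{Proof of Proposition 4}\label{s:trunc}
Here and in Sec \ref{s:reuse} we use two consequences of Eq (\ref{eqn:par}). The Laplace density is $f(b)=\frac{11}{84}e^{-11|b|/42}$. The Gaussian density has $\sigma^2=284.58\ldots$, so it lies strictly between $0.023$ and $0.024$ on $[-2,2]$.
\begin{proof}
Iteration $t$ minimizes
\begin{equation}\label{eqn:vs}
l(\theta|\D)+s_tb\theta+w_t\theta^2
\end{equation}
over $[0,1]$. Here $s_t\in\{0,1\}$ and $w_t\in(0,\infty]$. If $t=1$ or the previous iterate is positive, then $s_t=1$ and $w_t<\infty$.

This description is also exact for finite $n_e$. In Sec 3.1 of \cite{LL}, the artificial records have a common outcome $e_y$ and features $e_i=\tilde e_i+s_tb/(n_el')$. The $\tilde e_i$ are Gaussian and come in opposite pairs. The number $l'=-e_y$ is the derivative of the loss at linear predictor zero, and it must be nonzero for the procedure to be defined. The total loss of these records is
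\[
\tfrac12\sum_i(e_y-e_i\theta)^2=\tfrac12n_ee_y^2+s_tb\theta+\Big(\tfrac12\sum_ie_i^2\Big)\theta^2,
\]
and $\sum_ie_i^2>0$ almost surely.

Choose an integer $k\ge\max\{1,|c|\}$. Let $\D$ consist of $k$ copies of $(|c|/k,-1)$, and let $\D'$ add the record $(1,y)$. On $\Theta$, each record has gradient at most $\max\{2,y\}<\zeta$ in absolute value, and second derivative at most $1$.

On $\D$, the derivative of Eq (\ref{eqn:vs}) at zero is $|c|+s_tb\ge0$ when $w_t$ is finite. So every iterate is zero. On $\D'$, when $s_t=1$, the derivative at zero is $b-c-y$. If $b<c+y$, induction shows that every iterate is positive.

The event that the output is positive therefore forces $\delta'\ge\Pr(b<c+y\mid b>c)$. Letting $y\uparrow\zeta$ gives $\delta'\ge\beta_c$. Finally, $\beta_0\ge\Pr(b<2\mid b>0)$. This equals $1-e^{-11/21}>0.4$ for Laplace noise and exceeds $4\times0.023>0.09$ for Gaussian noise.
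\end{proof}

\section{Proof of Proposition 5}\label{s:reuse}
\begin{proof}
Let $\D=\{(0,3)\}$, and let $\D'$ add the record $(1,3)$. On $\Theta$, the gradients are at most $2.05$ in absolute value and the second derivatives are at most $1$. Write $\theta_t$ and $\theta_t'$ for the iterates on $\D$ and $\D'$, and put $\theta_0=\theta_0'=1$. By Eq (\ref{eqn:w}), each weight is the reciprocal of the previous iterate. With $\Pi$ denoting projection onto $\Theta$,
\[
\theta_t=\Pi\Big(-\frac{b\,\theta_{t-1}}2\Big),\qquad\theta_t'=\Pi\Big(\frac{(3-b)\theta'_{t-1}}{\theta'_{t-1}+2}\Big).
\]
Thus $\theta_t$ equals $1$ for $b\le-2$, equals $\max\{0.95,(-b/2)^t\}$ for $-2<b<0$, and equals $0.95$ for $b\ge0$.

By induction, $\theta_t'$ is nonincreasing in $b$ and equals $1$ for $b\le0$. For $0<b<0.05$, the increasing map $\theta\mapsto(3-b)\theta/(\theta+2)$ fixes $1-b$ and lies below the identity on $(1-b,1]$. So the projection is inactive, and $\theta_t'$ decreases strictly to $1-b$ as $t$ grows. Let $-d_t$ be the right derivative of $\theta_t'$ in $b$ at $b=0$. Then $d_0=0$ and $d_t=\frac13+\frac23d_{t-1}$, so $d_t=1-(2/3)^t$.

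a) Consider the event that the output lies in $(1-h,1)$, as $h\downarrow0$. On $\D$ it corresponds to an interval of $b$ with left endpoint $-2$ and length $2h/t+o(h)$. On $\D'$ the interval has left endpoint $0$ and length $h/d_t+o(h)$. Hence
\[
\lim_{h\downarrow0}\frac{\Pr(1-h<\theta_t'<1)}{\Pr(1-h<\theta_t<1)}=\frac{f(0)}{f(-2)}\cdot\frac{t}{2d_t}=e^{11/21}\,\frac{t}{2d_t}.
\]
The factor $t/(2d_t)$ is $9/5$ at $t=2$, is $81/38$ at $t=3$, and always exceeds $t/2$. So the limit exceeds $t/2$, and for $t\ge2$ it is at least $1.8\,e^{11/21}>3.03>e^{1.1}$.

b) We have $\Pr(0.95<\theta_t'<1)\ge\Pr(0<b<0.05)>0.00115$, while
\[
\Pr(0.95<\theta_t<1)\le0.024\cdot2\,(1-0.95^{1/t})\le0.048\,\frac{\log(1/0.95)}{t}<\frac{0.0025}{t}.
\]
For $t\ge8$, $e^{1.1}\cdot0.0025/t+10^{-4}<0.00105$, so the DP inequality fails.

c) The limit never lies in $(0.95,1)$ on $\D$. On $\D'$ it lies there whenever $0<b<0.05$, which has probability above $10^{-3}$ under either noise.
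\end{proof}

\section{Proof of Proposition 6}\label{s:rank}
\begin{proof}
Fix $0<\alpha<\min\{\zeta,\zeta_3/6\}$. Let $\D$ have zero loss, and let $\D'$ add a record with the convex $C^2$ loss $\frac\alpha9\sum_j\max\{3\theta_j-2,0\}^3$. At most one coordinate of a point of $\Theta$ exceeds $2/3$. So on $\Theta$ the gradient has norm at most $\alpha$, and the Hessian has rank at most one and norm at most $6\alpha$.

The $j$th vertex of $\Theta$ is the minimizer exactly when the $j$th partial derivative of the objective is smallest there. This means $b_j+a\le b_k$ for all $k\ne j$, where $a=2\Lambda_0$ on $\D$ and $a=2\Lambda_0+\alpha$ on $\D'$. Put $Z_j=-b_j/\sigma$, $M_p=\max_{j\le p}Z_j$ and $s=a/\sigma$. With $\varphi$ and $\Phi$ the standard normal density and distribution function,
\[
\Pr(\text{the output is a vertex})=p\int\varphi(z+s)\Phi(z)^{p-1}dz=e^{-s^2/2}\,\E e^{-sM_p}.
\]
Fix $\rho>\epsilon/\alpha$. For large $p$, choose $\delta=\delta_p$ so that Eq (\ref{eqn:gau}) gives $\sigma=\sqrt{2\log p}/\rho$. Then $\delta_p\to0$ and $s\to0$ as $p\to\infty$. It is classical that $M_p/\sqrt{2\log p}\to1$ in probability, so $sM_p\to\rho a$ in probability. Also $e^{-sM_p}\le1+e^{-Z_1}$ once $s\le1$. By dominated convergence, the probability of a vertex tends to $e^{-\rho a}$.

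The limits on $\D$ and $\D'$ are positive, with ratio $e^{\rho\alpha}>e^\epsilon$. Since $\delta_p\to0$, the $(\epsilon,\delta_p)$-DP inequality fails for large $p$.
\end{proof}

\section{Laplace Noise with General Rank-One Hessians}\label{s:ext}
This section is not needed for Theorem \ref{thm:dp}. It shows that part a), and its version in c), remain true when Assumption \ref{ass} b) is weakened as follows: each $l(\cdot|\dd)$ is convex and $C^2$ near $\Theta$, with Hessian of rank at most one on $\Theta$. Rank-one losses were first treated in \cite{KST}. We use two standard facts \cite[Ch.~3]{EG}. Lipschitz maps of $\R^p$ are differentiable almost everywhere. A Lipschitz bijection $S$ of $\R^p$ satisfies $\int H=\int(H\circ S)\,|\det\nabla S|$ for all Borel $H\ge0$.
\begin{proof}
Put $S(\bb)=\bb-\nabla l(\hbt_\D(\bb)|\dd)$. As in Sec \ref{s:align}, $S$ is Lipschitz and $\hbt_{\D'}\circ S=\hbt_\D$. Put $S'(\bb)=\bb+\nabla l(\hbt_{\D'}(\bb)|\dd)$. A minimizer of a convex function plus a differentiable one remains a minimizer when the latter is replaced by its tangent there. Hence $\hbt_\D\circ S'=\hbt_{\D'}$, and the two identities show that $S'$ is the inverse of $S$.

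At a point where $\hbt_\D$ has derivative $J$, write $\nabla^2l(\hbt_\D(\bb)|\dd)=\lambda\uu\uu^T$ with $\|\uu\|=1$ and $0\le\lambda\le\zeta_3$. Eq (\ref{eqn:mono}) holds for every unit vector, so $\det\nabla S=1-\lambda\uu^TJ\uu\in[1,1+\kappa]$. This gives Eq (\ref{eqn:vol}). Since $\|S(\bb)-\bb\|\le\zeta$, the functions $f$ and $f\circ S$ are within a factor $e^{r\epsilon}$ of each other. The two displayed chains of inequalities in Sec \ref{s:dp} therefore hold with $G=\R^p$.
\end{proof}

\end{document}
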